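\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\opt}{{\rm opt}}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\E}{{\rm E}}

\begin{document}

\title{Approximate Sum List by List: Tight Bounds and the Failure of Instance Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Sum List by List}
\institute{}
\maketitle

\begin{abstract}
Fu, Li, and Peng approximate the sum of a list $a_1,\dots,a_n\in[0,1]$
in a time that depends on the list. We determine how far bounds of this
kind can be improved. We consider algorithms that give a
$(1+\epsilon)$-approximation with probability at least $3/4$ on every
input, and charge them the expected number of queries on the worst
ordering of a list. For every list and every $\epsilon\in(0,1)$, we find
the least possible cost up to an absolute constant factor. It depends on
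the multiplicities of the values, and it can be polynomially smaller
than the variance bound that is optimal for independent samples. We then
show that no single algorithm attains it on all lists. The best
achievable ratio is
$\Theta(\min(\epsilon^{-1/2},n^{1/4},1+\epsilon n))$. If
$n\ge\epsilon^{-2}$ and the items come from a known set of $K\le n$
values that includes $0$ and $1$, a constant ratio is achievable for all
such sets exactly when $K=O(n/\log(1/\epsilon))$.
\end{abstract}

\centerline{{\bf Key words:} Approximate Sum; Sublinear Time; Instance
Optimality; Lower Bound.}

\section{Introduction}

The sum problem asks for $S=a_1+\cdots+a_n$, given access to a list $L$
of items $a_i\in[0,1]$. For $\epsilon\in(0,1)$, a
$(1+\epsilon)$-approximation is a number between $S/(1+\epsilon)$ and
$(1+\epsilon)S$. Some lists, such as the list of zeros, force an
algorithm to read a constant fraction of the items. A sublinear bound
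must therefore depend on the list. For constant $\epsilon$, Fu, Li, and
Peng~\cite{FLP} gave an algorithm with time $O(n(\log\log n)/S)$ and a
lower bound $\Omega(n/S)$. We ask what the best bound is for each
individual list and each $\epsilon$, and whether one algorithm can meet
all of these bounds.

Both questions are settled for independent samples from a distribution.
Canetti, Even, and Goldreich~\cite{CEG} proved tight worst-case lower
bounds for estimating a mean. Dagum, Karp, Luby, and Ross~\cite{DKLR}
gave a relative-error algorithm that is optimal on every distribution on
$[0,1]$, up to a factor independent of $\epsilon$; see Huber~\cite{Huber}
for better constants for $0$-$1$ variables. Applied to a list, their
algorithm makes
\begin{equation}\label{variance-bound}
O\left(\min\left(n,\ \frac{n}{\epsilon S}+\frac{nV}{\epsilon^2S^2}\right)\right)
\quad\mbox{queries, where}\quad V=\sum_{i=1}^n\Big(a_i-\frac Sn\Big)^2 .
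\end{equation}
Since $V\le S$, this already removes the factor $\log\log n$
of~\cite{FLP}. Thus (\ref{variance-bound}) is the bound to compare with.
Sums have also been studied under weighted sampling, by Motwani,
Panigrahy, and Xu~\cite{MPX}, by Beretta and T\v{e}tek~\cite{BT}, and
instance by instance by Bhattacharya, Mondal, and Pradhan~\cite{BMP}.

We compare an algorithm with competitors that are correct on all inputs,
but may be designed for one multiset of items given in an unknown order.
This form of instance optimality~\cite{FLN} is called
order-oblivious~\cite{ABC} or unlabeled~\cite{GKN}. It was studied for
collision detection in~\cite{BGN,BGRT}. The closest work is by
Narayanan, Rozho\v{n}, T\v{e}tek, and Thorup~\cite{NRTT}. They transfer
instance optimality from independent samples to stored data under some
technical conditions, and apply this to mean estimation. In their
motivating example an item is the mean of a block of bits, so it has few
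possible values. Our results show that such a transfer cannot hold
uniformly in $n$, $\epsilon$, and the set of values, and they show how
many values it can tolerate.

The reason is that a list can be shown to differ from a known multiset
by finding too many copies of one value. Suppose that we expect the items
$\frac1n,\frac2n,\dots,1$. A list with a noticeably different sum has
$\Omega(\epsilon n)$ unexpected or repeated items, and
$O(\sqrt{n/\epsilon})$ queries reveal one. For $\epsilon=n^{-1/2}$ this
is $O(n^{3/4})$, while (\ref{variance-bound}) is linear. The birthday
argument here is the familiar one from testing element
distinctness~\cite{EKKRV}. We find exactly how much can be gained from it.
\begin{enumerate}[1.]
\item For every list $L$, the least cost of a correct algorithm on $L$ is
$\Theta(n\rho(L))$ (Theorem~\ref{instance-thm}). The rate $\rho(L)$ is
given by the variance that remains after each item is moved by a
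distance determined by its multiplicity.
\item For lists in $[0,1]^n$, the best ratio to this cost that one
algorithm can guarantee is
$\Theta(\min(\epsilon^{-1/2},n^{1/4},1+\epsilon n))$
(Theorem~\ref{ratio-thm}). It is attained by the algorithm
behind~(\ref{variance-bound}).
\item Let $n\ge\epsilon^{-2}$, and consider the worst set of $K$ allowed
values that includes $0$ and $1$. If $K=\lfloor\kappa n\rfloor$, where
$\kappa>0$ is fixed, $1/\kappa$ is not an integer, and $n$ is large, the
best ratio is $\Theta(\epsilon^{-1/(\lceil1/\kappa\rceil+1)})$. For
$K\le n$, the ratio is bounded exactly when $K=O(n/\log(1/\epsilon))$
(Corollary~\ref{alphabet-cor}).
\end{enumerate}
All bounds count queries and are for success probability $3/4$. The gaps
concern the dependence on $\epsilon$; for a fixed $\epsilon$ they are
constant. Hidden constants are absolute unless stated otherwise.

\section{Randomized Algorithms for the Sum Problem}

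This section gives an algorithm tailored to a given list, and then
compares its cost with the bound~(\ref{variance-bound}).

\subsection{The Model and the Variance Bound}

Fix $n\ge1$, $\epsilon\in(0,1)$, and a {\it value set} $D$ with
$\{0,1\}\subseteq D\subseteq[0,1]$. An algorithm knows $n$, $\epsilon$,
and $D$. It may be randomized, and it queries positions of its input
adaptively.

\begin{definition}\label{model-def}\quad\nopagebreak
\begin{itemize}
\item An algorithm is {\it correct} if, on every list in $D^n$, it outputs
a $(1+\epsilon)$-approximation of the sum with probability at least $3/4$.
\item $T(A,L)$ is the maximum, over all reorderings of $L$, of the expected
number of queries made by $A$.
\item $\opt(L)=\inf_A T(A,L)$ and
$R(n,\epsilon,D)=\inf_A\sup_{L\in D^n}T(A,L)/\opt(L)$, where $A$ ranges
over the correct algorithms.
\end{itemize}
\end{definition}

Clearly $R(n,\epsilon,D)\ge1$. For a list $L=(a_1,\dots,a_n)$ we write
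$S=S(L)$ for its sum, $\mu=S/n$, and $\Delta=\epsilon S$. The
{\it multiplicity} $m(v)$ is the number of items of $L$ equal to $v$, and
may be zero. We write $x_+=\max(x,0)$. Apart from textbook facts of
probability, the following theorem is the only result that we use without
proof.

\begin{theorem}[\cite{DKLR}]\label{dklr-thm}
There is a procedure that, given $\epsilon\in(0,1)$ and independent
samples of a random variable $Z\in[0,1]$ with mean $\mu>0$, outputs a
number in $[(1-\epsilon)\mu,(1+\epsilon)\mu]$ with probability at least
$3/4$. Its expected number of samples is
$O(\max(\Var\,Z,\epsilon\mu)/(\epsilon\mu)^2)$. It does not stop while all
of its samples are zero.
\end{theorem}

Let $A_0$ run this procedure with parameter $\epsilon/2$ on uniformly
random items and multiply the result by $n$. If the procedure asks for
more than $n$ samples, $A_0$ reads the whole list instead. Then $A_0$ is
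correct, and
\begin{equation}\label{U-def}
T(A_0,L)=O(nU(L)),\quad\mbox{where}\quad
U(L)=\min\Big(1,\ \frac1\Delta+\frac V{\Delta^2}\Big).
\end{equation}
We set $U(L)=1$ if $\Delta=0$.

\subsection{An Algorithm Tailored to a List}

\begin{definition}\label{rate-def}
Let $L$ be a list, $p\in(0,1]$, and $\sigma\in\{+1,-1\}$.
\begin{itemize}
\item The {\it allowance} of a value $v\in[0,1]$ is
$r_p(v)=\Delta\,p^{m(v)+1}$.
\item The {\it reduced variance} in direction $\sigma$ is
\[
V_\sigma(p)=\min\Big\{\sum_{i=1}^n(a_i-\sigma y_i-c)^2\ :\
c\in\mathbb{R},\ \ 0\le y_i\le r_p(a_i)\mbox{ for all }i\Big\}.
\]
\item The rate $p$ is {\it sufficient} for $L$ if $p\Delta\ge1$ and
$V_\sigma(p)\le p\Delta^2$ for both signs $\sigma$.
\item $\rho(L)$ is the least sufficient rate, or $1$ if there is none.
\end{itemize}
\end{definition}

If some rate is sufficient, a least one exists because $V_\sigma(p)$ is
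continuous in $p$. If all allowances were zero, we would have
$V_\sigma(p)=V$ and $\rho(L)=\Theta(U(L))$.

\begin{theorem}\label{upper-thm}
For every list $L$ there is an algorithm $A$, correct on all of $[0,1]^n$,
with $T(A,L)\le2^{12}n\rho(L)$.
\end{theorem}

We explain the idea first. The algorithm receives a list $B$ and tries to
confirm that $S(L)$ is a valid answer for it. Suppose that each position
is sampled with probability $p$. Every surplus copy of $v$ in $B$ gives a
chance of roughly $p^{m(v)+1}$ or more to see $m(v)+1$ copies of $v$,
which proves that $B$ is not a reordering of $L$. So we may ignore a part
$r_p(v)$ of each value. If no such event is likely, the ignored parts of
all surplus copies add up to $O(\Delta)$. The remaining part of the sum is
estimated from the sample, and its variance is the reduced variance. A
missing copy leaves no such proof, so the two directions of error need
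separate estimators. They are supplied by the next lemma.

\begin{lemma}\label{center-lemma}
For each $p$ and $\sigma$ there is a $c\in[0,1]$ with $\sigma(\mu-c)\ge0$
such that the functions
\[
u(v)=\sigma(v-c),\qquad f(v)=(u(v)-r_p(v))_+-(-u(v))_+
\]
on $[0,1]$ have the following properties.
\begin{enumerate}[1.]
\item $\sum_if(a_i)=0$ and $\sum_if(a_i)^2=V_\sigma(p)$.
\item $0\le u(v)-f(v)\le r_p(v)$ and $|f(v)|\le|u(v)|\le1$.
\item If $f(v)>0$ then $u(v)=f(v)+r_p(v)$. If $f(v)<0$ then $u(v)=f(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $u(v)-f(v)$ is the point of $[0,r_p(v)]$ nearest to $u(v)$.
This gives statements 2 and 3 for every $c\in[0,1]$. It also shows that
$V_\sigma(p)$ is the minimum over $c$ of $\sum_if(a_i)^2$. This is a convex
differentiable function of $c$ with derivative $-2\sigma\sum_if(a_i)$. At
$c=\mu$ we have $\sum_if(a_i)\le\sum_iu(a_i)=0$. At $c=0$ if $\sigma=+1$,
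and at $c=1$ if $\sigma=-1$, all $f(a_i)$ are nonnegative. Hence
$\sum_if(a_i)=0$ at some $c$ in between, and this $c$ is a minimizer.
\qed
\end{proof}

Let $\rho=\rho(L)$. In the rest of this section, $c_\sigma$, $u_\sigma$,
and $f_\sigma$ are given by Lemma~\ref{center-lemma} with $p=\rho$.

\vskip 10pt

{\bf Algorithm Verify-Sum$(\epsilon,L,B)$}

Input: the parameter $\epsilon$, a fixed list $L$ that is known in full,
and query access to a list $B=(b_1,\dots,b_n)$.

Steps, starting with Phase $t=11$:

\begin{enumerate}[1.]
\item Phase $t$:
\item \qquad Let $p_t:=2^t\rho$.
\item \qquad If $p_t\ge1$, read all of $B$, output its sum, and stop.
\item \qquad Put each position in a set $I$ independently with probability
$p_t$.
\item \qquad Query $b_i$ for all $i\in I$.
\item \qquad For $\sigma=\pm1$, let
$Z_\sigma:=\frac1{p_t}\sum_{i\in I}f_\sigma(b_i)$ and
$Q_\sigma:=\frac1{p_t}\sum_{i\in I}f_\sigma(b_i)^2$.
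\item \qquad Output $S(L)$ and stop if all three of these tests pass:

\qquad\qquad (a) no value $v$ occurs at more than $m(v)$ positions of $I$;

\qquad\qquad (b) $Q_\sigma\le2\rho\Delta^2$ for both $\sigma$;

\qquad\qquad (c) $Z_\sigma\le\Delta/8$ for both $\sigma$.
\item \qquad Otherwise go to Phase $t+1$.
\end{enumerate}

{\bf End of Algorithm}

\vskip 10pt

The next two lemmas concern a phase with $p_t<1$. In this case $\rho$ is
sufficient, so $\rho\Delta\ge1$. Put $\lambda=2^t$ and
$W_\sigma=\sum_if_\sigma(b_i)^2$. Since $|f_\sigma|\le1$,
\begin{equation}\label{moments}
\E Z_\sigma=\sum_{i=1}^nf_\sigma(b_i),\qquad \E Q_\sigma=W_\sigma,\qquad
\Var\,Z_\sigma,\ \Var\,Q_\sigma\le\frac{W_\sigma}{\lambda\rho}.
\end{equation}

\begin{lemma}\label{complete-lemma}
If $B$ is a reordering of $L$, then some test fails with probability at
most $130/\lambda$.
\end{lemma}

\begin{proof}
Test (a) always passes. By Lemma~\ref{center-lemma}, $\E Z_\sigma=0$ and
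$W_\sigma=V_\sigma(\rho)\le\rho\Delta^2$. Both variances in (\ref{moments})
are thus at most $\Delta^2/\lambda$. By Chebyshev's inequality, for each
$\sigma$, test (b) fails with probability at most
$1/(\lambda\rho^2\Delta^2)\le1/\lambda$, and test (c) fails with
probability at most $64/\lambda$.
\qed
\end{proof}

\begin{lemma}\label{sound-lemma}
If $S(L)$ is not a $(1+\epsilon)$-approximation of $S(B)$, then all tests
pass with probability at most $256/\lambda$.
\end{lemma}

\begin{proof}
Either $S(B)>(1+\epsilon)S$ or $S(B)<S/(1+\epsilon)$. Hence
$\sigma(S(B)-S)>\Delta/2$ for some $\sigma$. Let $m'(v)$ be the multiplicity
of $v$ in $B$. Put $s(v)=(m'(v)-m(v))_+$ and
$\Gamma=\sum_vs(v)\rho^{m(v)+1}$. The two lists have the same length, so
statements 1 and 2 of Lemma~\ref{center-lemma} give
\begin{equation}\label{split}
\frac\Delta2<\sum_v(m'(v)-m(v))\,u_\sigma(v)
\le\sum_{i=1}^nf_\sigma(b_i)+\Delta\Gamma .
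\end{equation}

Case 1. $\Gamma\ge1/4$.

If $s(v)>0$, the positions of $v$ in $B$ contain
$\lfloor\frac{m(v)+s(v)}{m(v)+1}\rfloor\ge\frac{s(v)}{m(v)+1}$ disjoint sets
of size $m(v)+1$. Test (a) fails if $I$ contains one of these sets, and
these events are independent. As $\lambda^m\ge m+1$ for all integers
$m\ge0$, test (a) passes with probability at most
\[
\exp\Big(-\sum_v\frac{s(v)(\lambda\rho)^{m(v)+1}}{m(v)+1}\Big)
\le e^{-\lambda\Gamma}\le\frac4\lambda .
\]

Case 2. $W_\sigma\ge4\rho\Delta^2$.

Test (b) requires $Q_\sigma\le W_\sigma/2$. By (\ref{moments}), this has
probability at most $4/(\lambda\rho W_\sigma)\le1/\lambda$.

Case 3. $\Gamma<1/4$ and $W_\sigma<4\rho\Delta^2$.

By (\ref{moments}) and (\ref{split}), $\E Z_\sigma>\Delta/4$ and
$\Var\,Z_\sigma\le4\Delta^2/\lambda$. So test (c) passes with probability at
most $256/\lambda$.
\qed
\end{proof}

\begin{proof}[for Theorem~\ref{upper-thm}]
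By Lemma~\ref{sound-lemma}, Verify-Sum errs on any $B$ with probability at
most $\sum_{t\ge11}256\cdot2^{-t}=1/4$. Now let $B$ be a reordering of $L$.
By Lemma~\ref{complete-lemma}, Phase $t$ is reached with probability at most
$4^{-(t-11)}$. Once reached, it makes at most $2^t\rho n$ queries in
expectation, also when $p_t\ge1$. The total is at most $2^{12}\rho n$.
\qed
\end{proof}

\subsection{One Algorithm for All Lists}

We next bound how much smaller $\rho(L)$ can be than $U(L)$. For an integer
$d\ge1$, put
\[
N=\min(1/\epsilon,\sqrt n),\qquad
\Phi_d=\min\big(N^{1/(d+1)},\,1+\epsilon n\big).
\]
Both numbers are at least $1$.

\begin{lemma}\label{compare-lemma}
Let $0<\beta\le1$. If $m(a_i)\ge d$ for at least $\beta n$ positions $i$,
then $U(L)\le37\,\Phi_d\,\rho(L)/\beta$.
\end{lemma}

\begin{proof}
The claim is trivial if $\rho=1$, so assume that $\rho$ is sufficient. Then
$U(L)\le1\le\rho\Delta\le\rho\epsilon n$. It remains to prove
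$U(L)\le37N^{1/(d+1)}\rho/\beta$.

Put $W=\rho\Delta^2$, $r=\Delta\rho^{d+1}$, and
$e_i=|f_{+1}(a_i)|+|f_{-1}(a_i)|$. Then $\sum_ie_i^2\le4W$. Statement 2 of
Lemma~\ref{center-lemma}, used for both signs, gives for every $i$
\begin{equation}\label{centers}
c_{+1}-e_i\le a_i\le c_{-1}+e_i,\qquad
c_{-1}-c_{+1}\le2r_\rho(a_i)+e_i .
\end{equation}
Some position with $m(a_i)\ge d$ has $e_i\le2\sqrt{W/(\beta n)}$. Therefore
$c_{-1}-c_{+1}\le2r+2\sqrt{W/(\beta n)}$.

Let $\delta_i=|a_i-\mu|$. Since $c_{+1}\le\mu\le c_{-1}$, the first part of
(\ref{centers}) gives $\delta_i\le c_{-1}-c_{+1}+e_i$. Hence
\[
\delta_i\le\min(\delta_i,2r)+2\sqrt{W/(\beta n)}+e_i .
\]
We have $\sum_i\delta_i\le2S$, so
$\sum_i\min(\delta_i,2r)^2\le4\min(nr^2,Sr)$. Squaring and summing gives
$V\le12\min(nr^2,Sr)+24W/\beta$. Using $1/\Delta\le\rho$, we get
\[
U(L)\le\frac{25\rho}\beta+
12\min\Big(1,\ n\rho^{2(d+1)},\ \frac{\rho^{d+1}}\epsilon\Big).
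\]
Since $\min(1,x^2)\le x$ for $x\ge0$, the last minimum is at most
$\min(1,N\rho^{d+1})$. This is at most
$(N\rho^{d+1})^{1/(d+1)}=N^{1/(d+1)}\rho$.
\qed
\end{proof}

\section{Lower Bounds}

We prove that Theorem~\ref{upper-thm} is tight on every list, and that no
algorithm can avoid the loss in Lemma~\ref{compare-lemma}.

\subsection{Distances Between Samples}

A {\it $p$-sample} of a list is the multiset obtained by keeping each item
independently with probability $p$. The numbers of copies of the different
values in it are independent binomial variables. For a random list, the
law of the $p$-sample includes the randomness of the list. All of our
random lists have finitely many outcomes.

Two random lists $X$ and $X'$ in $D^n$ are {\it separated} if, for some
$s\ge0$, one of the following holds:
\begin{itemize}
\item $S(X)\le s$ always, and $S(X')>(1+\epsilon)^2s$ with probability at
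least $7/8$;
\item $S(X)\ge s$ always, and $S(X')<s/(1+\epsilon)^2$ with probability at
least $7/8$.
\end{itemize}
Note that $(1+\epsilon)^2\le1+3\epsilon$ and
$(1+\epsilon)^{-2}\ge1-3\epsilon$. So a fixed list $L$ is separated from $X'$
if, for some $\sigma$, we have $\sigma(S(X')-S)>3\Delta$ with probability at
least $7/8$.

The next lemma is a form of the standard reduction from queries to uniform
samples for symmetric problems~\cite{CEG,BKS}.

\begin{lemma}\label{reduction-lemma}
Suppose that $X$ and $X'$ are separated, and that their $p$-samples are at
total variation distance at most $1/4$. Then every correct algorithm $A$
has $T(A,L)\ge pn/8$ for some outcome $L$ of $X$.
\end{lemma}

\begin{proof}
Let $J$ be $(-\infty,(1+\epsilon)s]$ in the first case of the definition,
and $[s/(1+\epsilon),\infty)$ in the second. Run $A$ on a uniformly random
reordering of the list. Its output lies in $J$ with probability at least
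$3/4$ for $X$, and at most $1/4+1/8$ for $X'$.

Each new position queried by $A$ holds a uniformly random item among those
not yet seen. So we can simulate the run by handing $A$ the items one at a
time in a uniformly random order. Let $\tau$ be the number of items that it
takes, and let $M\sim\Bin(n,p)$ be independent of everything else. The first
$M$ items form a $p$-sample in random order. Thus the event that $\tau\le M$
and the output lies in $J$ can be decided from a $p$-sample and independent
coins. Its probabilities for $X$ and $X'$ differ by at most $1/4$. It
follows that, for $X$,
\[
\Pr(\tau>M)\ge\frac34-\frac38-\frac14=\frac18 .
\]
On the other hand, Markov's inequality and independence give
\[
\Pr(\tau>M)\le\E\tau\cdot\E\frac1{M+1}
=\E\tau\cdot\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac{\E\tau}{pn}.
\]
Finally, $\E\tau$ is at most the expectation of $T(A,X)$.
\qed
\end{proof}

For distributions on a finite set, the Hellinger distance is defined by
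$H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. It is a metric, and it is at
least the total variation distance. For product distributions, $H^2$ is at
most the sum of $H^2$ over the factors~\cite[Section 2.4]{Tsybakov}. A
termwise comparison gives
\begin{equation}\label{chi}
H^2(P,Q)\le\E_P\Big(\frac QP-1\Big)^2+Q(\{y:P(y)=0\}).
\end{equation}

\begin{lemma}\label{hellinger-lemma}
Let $0<p\le1/2$.
\begin{enumerate}[1.]
\item For integers $m\ge1$ and $x\ge-m$,
$H^2(\Bin(m,p),\Bin(m+x,p))\le8px^2/m$.
\item Take a multiset with multiplicities $m(v)\ge1$ and a probability
distribution $\theta$ on its values. Let $P$ be the law of its $p$-sample.
Let $P_-$ and $P_+$ be the laws after removing and after adding,
respectively, one copy of a random value drawn from $\theta$. Then
\[
H^2(P,P_-)\le2p\sum_v\frac{\theta_v^2}{m(v)},\qquad
H^2(P,P_+)\le10p\sum_v\frac{\theta_v^2}{m(v)}+2\sum_v\theta_vp^{m(v)+1}.
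\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=1-p$. The ratio of $\Bin(j-1,p)$ to $\Bin(j,p)$ at $y$ is
$(j-y)/(jq)$. Under $\Bin(j,p)$ it has mean $1$ and variance
$p/(jq)\le2p/j$.

Statement 1: By (\ref{chi}), $H(\Bin(j,p),\Bin(j-1,p))\le\sqrt{2p/j}$. We
apply the triangle inequality. For $x\ge0$ we have
$\sum_{j=m+1}^{m+x}j^{-1/2}\le x/\sqrt m$. For $x<0$ we have
$\sum_{j=m+x+1}^mj^{-1/2}\le2(\sqrt m-\sqrt{m+x})\le2|x|/\sqrt m$.

Statement 2: The ratio $P_-/P$ is the $\theta$-average of the ratios above,
taken with $j=m(v)$. They are independent under $P$, so (\ref{chi}) gives the
first bound.

For the second bound, let $Y_v\sim\Bin(m(v),q)$ be $m(v)$ minus the number
of copies of $v$ in the sample. On the support of $P$,
\[
\frac{P_+}P=\sum_v\theta_v\Lambda_v,\qquad
\Lambda_v=\frac{(m(v)+1)q}{Y_v+1},\qquad \E_P\Lambda_v=1-p^{m(v)+1}.
\]
The mass of $P_+$ outside this support is
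$\eta=\sum_v\theta_vp^{m(v)+1}\le1$. By (\ref{chi}) and independence,
$H^2(P,P_+)\le\sum_v\theta_v^2\Var\,\Lambda_v+\eta^2+\eta$. It remains to
show that $\Var\,\Lambda_v\le10p/m(v)$.

We drop the index $v$. Let $\Lambda_0=(m+1)q/(mq+1)\le1$. Then
$\Lambda-\Lambda_0=\Lambda_0(mq-Y)/(Y+1)$, and so
\[
\Var\,\Lambda\le\E\frac{(Y-mq)^2}{(Y+1)^2}
\le2\,\E\frac{(Y-mq)^2}{(Y+1)(Y+2)} .
\]
For $Y'\sim\Bin(m+2,q)$ and $0\le y\le m$ we have
\[
\frac{\Pr(Y=y)}{(y+1)(y+2)}=\frac{\Pr(Y'=y+2)}{(m+1)(m+2)q^2}.
\]
Also $\E(Y'-2-mq)^2=(m+2)pq+4p^2$. Since $q\ge1/2$ and $p/q^2\le2$,
\[
\Var\,\Lambda\le\frac{2(m+2)pq+8p^2}{(m+1)(m+2)q^2}
\le\frac{4p}{m+1}+\frac{16p}{(m+1)(m+2)}\le\frac{10p}m .
\]
\qed
\end{proof}

\subsection{A Lower Bound for Every List}

\begin{theorem}\label{instance-thm}
For every $n\ge1$, $\epsilon\in(0,1)$, value set $D$, and list $L\in D^n$,
\[
2^{-24}\,n\rho(L)\le\opt(L)\le2^{12}\,n\rho(L).
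\]
\end{theorem}

If a rate is not sufficient because of its reduced variance, the function
$f$ of Lemma~\ref{center-lemma} tells us how to change the sum unnoticed.
The multiplicity of $v$ should change in proportion to $m(v)f(v)$. These
changes may be much smaller than $1$, so we round them at random, in a way
that keeps the length exactly $n$. Comparing a fixed instance with a random
perturbation is a method from distribution testing, used for example by
Paninski~\cite{Paninski} and, instance by instance, by Valiant and
Valiant~\cite{VV}. We begin with an easy bound, which follows the
argument of~\cite{FLP} that a few changed items are not seen.

\begin{lemma}\label{few-lemma}
Every list has $\opt(L)\ge n/(32(6\Delta+1))$.
\end{lemma}

\begin{proof}
Let $k=\lfloor6\Delta\rfloor+1$. We find a list $L'$ separated from $L$ by
changing at most $k$ items. If $k>n$, then $S>0$ and we set all items to $0$.
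If $k\le n$ and $\mu\le1/2$, we set the $k$ smallest items to $1$. If
$k\le n$ and $\mu>1/2$, we set the $k$ largest items to $0$. In the last two
cases the sum changes by at least $k/2>3\Delta$. A $\frac1{4k}$-sample misses
all changed positions with probability at least $3/4$. Now apply
Lemma~\ref{reduction-lemma}.
\qed
\end{proof}

\begin{lemma}\label{perturb-lemma}
Let $p\in(0,1]$. If $p\Delta\ge64$ and $V_\sigma(p)>p\Delta^2$ for some
$\sigma$, then $\opt(L)\ge2^{-23}pn$.
\end{lemma}

\begin{proof}
Take $u$ and $f$ from Lemma~\ref{center-lemma}, and let $W=V_\sigma(p)$. The
values of $L$ with $f(v)>0$ form the {\it positive side}, and those with
$f(v)<0$ form the {\it negative side}. Give them the weights
$t_v=\gamma\,m(v)|f(v)|$, where $\gamma>0$ is chosen so that
\begin{equation}\label{gain}
\sum_vt_v|u(v)|=64\Delta .
\end{equation}
Since $|u|\ge|f|$, we have $\gamma W\le64\Delta$. Hence
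$\gamma\le64/(p\Delta)\le1$. On the positive side,
$u(v)\ge\Delta p^{m(v)+1}$. These facts give
\begin{equation}\label{weights}
t_v\le m(v),\qquad \sum_v\frac{t_v^2}{m(v)}=\gamma^2W\le\frac{64^2}p,\qquad
\sum_{v:f(v)>0}t_vp^{m(v)+1}\le64 .
\end{equation}
As $\sum_if(a_i)=0$, the two sides have the same total weight $k$. By
(\ref{gain}) and $\Delta\ge64$, we have $k\ge32\Delta\ge2$.

{\it Rounding.} On each side we create tokens, each of which carries a value.
\begin{itemize}
\item A value $v$ with $t_v\ge1$ forms a block by itself. It gets
$\lfloor t_v\rfloor$ tokens, all carrying $v$.
\item The other values of the side are packed greedily into disjoint blocks
of total weight in $[1,2)$. A remainder of total weight below $1$ is
discarded. Each of these blocks gets one token. Independently of the other
blocks, it carries a random value of the block, which is $v$ with
probability $\theta_v$ proportional to $t_v$.
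\end{itemize}
For every value $v$ that is not discarded, the expected number of tokens
carrying $v$ lies in $[t_v/2,t_v]$. So each side has at least
$(k-1)/2\ge k/4$ and at most $k$ tokens. The {\it worth} of a token is the
expectation of $|u|$ at its value. By (\ref{gain}), the total worth is at
least $(64\Delta-2)/2$.

Delete tokens of least worth from the side that has more of them, until both
sides have equally many. This choice does not depend on the random values.
Each side retains at least a quarter of its tokens, and hence of its worth.
The remaining worth is $g\ge(64\Delta-2)/8\ge7\Delta$.

Form $X'$ from $L$ by adding one copy of the value of each remaining positive
token and removing one copy of the value of each remaining negative token.
The removals are possible, because $t_v\le m(v)$ and every value involved
occurs in $L$. Thus $X'\in D^n$.

{\it Separation.} There are as many additions as removals, and $u$ has the
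sign of $f$ on both sides. So $\sigma(S(X')-S)$ is the sum of $|u|$ over the
values of the remaining tokens. This is a sum of independent variables in
$[0,1]$, with mean $g$ and variance at most $g$. It is at most $g/2$ with
probability at most $4/g\le1/8$. Since $g/2>3\Delta$, the lists $L$ and $X'$
are separated.

{\it Distance.} Let $p'=2^{-20}p$. The laws of the $p'$-samples of $L$ and
$X'$ are products over the blocks and the untouched values. For a block with
$t_v\ge1$, use statement 1 of Lemma~\ref{hellinger-lemma} with $|x|\le t_v$.
For any other block whose token remains, use statement 2 with
$\theta_v\le t_v$. By (\ref{weights}), the squared Hellinger distance is at
most
\[
10p'\sum_v\frac{t_v^2}{m(v)}+2\sum_{v:f(v)>0}t_v(p')^{m(v)+1}
\le2^{-20}(10\cdot64^2+128)<\frac1{16}.
\]
Lemma~\ref{reduction-lemma} gives $\opt(L)\ge p'n/8$.
\qed
\end{proof}

\begin{proof}[for Theorem~\ref{instance-thm}]
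The upper bound is Theorem~\ref{upper-thm}. The rate $p=\rho(L)/2$ is not
sufficient. If $p\Delta\ge64$, then $V_\sigma(p)>p\Delta^2$ for some $\sigma$,
and Lemma~\ref{perturb-lemma} applies. Otherwise $6\Delta+1\le385/p$, and
Lemma~\ref{few-lemma} gives $\opt(L)\ge pn/(32\cdot385)\ge2^{-23}pn$.
\qed
\end{proof}

The theorem settles the example in the introduction.

\begin{corollary}
For $n\ge2$ and $L=(\frac1n,\frac2n,\dots,1)$, we have
$\opt(L)=\Theta(\min(n,\sqrt{n/\epsilon},\epsilon^{-2}))$.
\end{corollary}

\begin{proof}
Here $\Delta=\Theta(\epsilon n)$ and every item has allowance $\Delta p^2$.
Each of the rates $\Delta^{-1/2}$ and $n/\Delta^2$ is sufficient if it is at
most $1$. Conversely, let $p$ be sufficient with $\Delta p^2\le1/4$. The items
$a_i$ and $a_{i+\lceil n/2\rceil}$ remain at distance at least $1/4$ after
they are moved. Hence $p\Delta^2\ge V_\sigma(p)\ge\lfloor n/2\rfloor/32$. So
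$\rho(L)=\Theta(\min(1,\Delta^{-1/2},n/\Delta^2))$.
\qed
\end{proof}

\subsection{A Lower Bound for Every Algorithm}

\begin{theorem}\label{ratio-thm}
Let $n\ge1$ and $\epsilon\in(0,1)$. Suppose that $D=[0,1]$, or only that $D$
contains all multiples of $2^{-\ell}$ in $[0,1]$ for some integer
$\ell\ge\log_2(8n^2/\epsilon)$. Then
\[
R(n,\epsilon,D)=\Theta\big(\min(\epsilon^{-1/2},\,n^{1/4},\,1+\epsilon n)\big),
\]
and the algorithm $A_0$ attains this ratio.
\end{theorem}

For $K\ge2$, let $R_K(n,\epsilon)$ be the supremum of $R(n,\epsilon,D)$ over
the value sets with $|D|\le K$.

\begin{theorem}\label{alphabet-thm}
Let $n\ge1$, $\epsilon\in(0,1)$, and let $d\ge1$ be an integer.
\begin{enumerate}[1.]
\item If $K\ge(n+8\sqrt n)/d+4$, then $R_K(n,\epsilon)=\Omega(\Phi_d)$.
\item If $(d-1)K\le(1-\beta)n$ with $0<\beta\le1$, then
$R_K(n,\epsilon)=O(\Phi_d/\beta)$.
\end{enumerate}
\end{theorem}

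Both lower bounds come from one construction. We fix slightly more than $n$
numbers in two tight clusters, and delete a few random ones from one of the
clusters. An algorithm designed for the resulting list only has to look for
surplus copies. An algorithm that does not know which numbers were deleted
has to estimate the sizes of the clusters.

Assume that $N\ge16$, and put
\[
h=\lfloor N^2/2\rfloor,\qquad k=\lceil7N\rceil,\qquad z=\frac{N^2}{2n},\qquad
w=\frac{\epsilon N}2,\qquad \eta=\frac w{4n}.
\]
Then $z,w\le1/2$, $\ N^2/4\le h\le n-h$, and $k\le8N\le N^2/2\le n-h$. A
{\it low pool} consists of $n-h$ items with values in $[z,z+\eta]$. A
{\it high pool} consists of $h+k$ items with values in $[z+w-\eta,z+w]$.
The two intervals are disjoint and lie in $[0,1]$.

\begin{lemma}\label{pool-lemma}
Let $N\ge16$. Suppose that there are a low pool and a high pool with values in
$D$, in which each value occurs at most $d$ times. Then for every correct
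algorithm $A$ there is a list $L\in D^n$ with
\[
T(A,L)\ge2^{-19}n\qquad\mbox{and}\qquad\opt(L)\le3\cdot2^{12}\,n/\Phi_d .
\]
\end{lemma}

\begin{proof}
The pools have $n+k$ items together. Obtain $X$ by deleting $k$ uniformly
random high items, and $X'$ by deleting $k$ uniformly random low items.

Let $s=nz+hw+n\eta$. Then $S(X)\le s\le N^2/2+N^2/4+1/8\le N^2$, while
\[
S(X')\ge nz+(h+k)w-n\eta=s+kw-\frac w2>s+6Nw=s+3\epsilon N^2
\ge(1+\epsilon)^2s .
\]
So $X$ and $X'$ are separated.

Let $p=2^{-16}$. The numbers of high and low items in a $p$-sample are
independent. Their laws are $\Bin(h,p)$ and $\Bin(n-h,p)$ for $X$, and
$\Bin(h+k,p)$ and $\Bin(n-h-k,p)$ for $X'$. Given the two numbers, the sample
consists, in both cases, of independent uniformly random subsets of the two
pools with these sizes. So it is enough to bound the distance between the
pairs of numbers. By statement 1 of Lemma~\ref{hellinger-lemma}, its squared
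Hellinger distance is at most $16pk^2/h\le2^{12}p=1/16$. By
Lemma~\ref{reduction-lemma}, some outcome $L$ of $X$ has $T(A,L)\ge2^{-19}n$.

All items of $L$ lie in $[z,z+w]$ and have multiplicity at most $d$. Moreover,
\[
\Delta\ge\epsilon nz=Nw=\frac12\min(1/\epsilon,\epsilon n).
\]
Let $p_0=\max(N^{-1/(d+1)},\,2\epsilon,\,2/(\epsilon n))$, and suppose that
$p_0\le1$. Then $p_0\Delta\ge1$, and every item has allowance at least
$\Delta p_0^{d+1}\ge w$. All items can be moved down to $z$, or up to $z+w$.
Both reduced variances are therefore zero, and $p_0$ is sufficient. In all
cases, then, $\rho(L)\le\min(1,p_0)$. We have $\epsilon\le1/N\le N^{-1/(d+1)}$
and $\min(1,2/(\epsilon n))\le3/(1+\epsilon n)$. Hence $\rho(L)\le3/\Phi_d$,
and Theorem~\ref{upper-thm} completes the proof.
\qed
\end{proof}

If $N<16$, then $\Phi_d\le4$, and the lower bounds of both theorems follow from
$R(n,\epsilon,D)\ge1$. We assume $N\ge16$ when proving them.

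\begin{proof}[for Theorem~\ref{ratio-thm}]
The claimed ratio is $\Theta(\Phi_1)$. Every list satisfies the hypothesis of
Lemma~\ref{compare-lemma} with $d=\beta=1$. By (\ref{U-def}) and
Theorem~\ref{instance-thm}, $T(A_0,L)=O(\Phi_1\opt(L))$ for every $L$.

For the lower bound, note that $\eta2^\ell\ge n$. So each of the two intervals
contains at least $n$ elements of $D$, and we can choose pools with distinct
values. Apply Lemma~\ref{pool-lemma} with $d=1$.
\qed
\end{proof}

\begin{proof}[for Theorem~\ref{alphabet-thm}]
Statement 1: Pools in which each value occurs at most $d$ times can be built
from $\lceil(n-h)/d\rceil+\lceil(h+k)/d\rceil$ values. Let $D$ consist of these
values, $0$, and $1$. Then $|D|\le(n+k)/d+4\le K$, and Lemma~\ref{pool-lemma}
applies.

Statement 2: In a list with at most $K$ values, at most $(d-1)K\le(1-\beta)n$
items have multiplicity below $d$. Apply (\ref{U-def}),
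Lemma~\ref{compare-lemma}, and Theorem~\ref{instance-thm}.
\qed
\end{proof}

\begin{corollary}\label{alphabet-cor}
Assume that $n\ge\epsilon^{-2}$.
\begin{enumerate}[1.]
\item Fix $\kappa>0$ such that $1/\kappa$ is not an integer, and let
$K=\lfloor\kappa n\rfloor$. For all $n\ge n_0(\kappa)$,
\[
R_K(n,\epsilon)=\Theta\big(\epsilon^{-1/(\lceil1/\kappa\rceil+1)}\big),
\]
with constants that depend only on $\kappa$.
\item For $2\le K\le n$, the ratio $R_K(n,\epsilon)$ is
$\Omega(\epsilon^{-K/(6n)})$ and $O(\epsilon^{-2K/n})$. In particular, it is
bounded if and only if $K=O(n/\log(1/\epsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $N=1/\epsilon\le\epsilon n$, so $\Phi_d=\epsilon^{-1/(d+1)}$.

Statement 1: Let $d=\lceil1/\kappa\rceil$. Then $(d-1)\kappa<1<d\kappa$. For
large $n$, both parts of Theorem~\ref{alphabet-thm} apply, with
$\beta=1-(d-1)\kappa$.

Statement 2: For the upper bound, take $d=\lceil n/(2K)\rceil$ and $\beta=1/2$.
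For the lower bound, suppose first that $K\ge8$ and $n\ge64$, and take
$d=\lceil4n/K\rceil$. Then $(n+8\sqrt n)/d+4\le K/2+4\le K$ and $d+1\le6n/K$.
In the remaining cases $\epsilon^{-K/(6n)}\le n^{K/(12n)}=O(1)$.
\qed
\end{proof}

\section{Conclusions}

We found the query complexity of the approximate sum on every list, up to an
absolute constant, and the best ratio to it that one algorithm can guarantee.
The variance bound can be beaten by a polynomial factor on particular lists.
Yet every algorithm loses that same factor on some list, so the algorithm of
Dagum, Karp, Luby, and Ross has the best possible ratio up to a constant. For
$n\ge\epsilon^{-2}$ and the worst encoding of the values, instance optimality
holds up to $\log_2n-\log_2\log(1/\epsilon)+O(1)$ bits per item and fails
beyond that. Two questions remain. One is the dependence of $\opt(L)$ on a
failure probability that tends to zero. The other is the exact order of
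$R_K(n,\epsilon)$ when $n/K$ approaches an integer, where the exponent jumps.

\begin{thebibliography}{99}

\bibitem{ABC}
P.~Afshani, J.~Barbay, and T.~M. Chan.
Instance-optimal geometric algorithms. {\it J. ACM}, 64(1), 2017.

\bibitem{BKS}
Z.~Bar-Yossef, R.~Kumar, and D.~Sivakumar.
Sampling algorithms: lower bounds and applications. In {\it STOC}, 2001.

\bibitem{BGN}
O.~Ben-Eliezer, T.~Grossman, and M.~Naor.
On the instance optimality of detecting collisions and subgraphs.
In {\it ICALP}, 2025.

\bibitem{BGRT}
O.~Ben-Eliezer, T.~Grossman, V.~Rozho\v{n}, and J.~T\v{e}tek.
Collision detection is instance \~Optimal under the birthday threshold.
arXiv:2609.37342, 2026.

\bibitem{BT}
L.~Beretta and J.~T\v{e}tek.
Better sum estimation via weighted sampling. In {\it SODA}, 2022.
arXiv:2110.14948.

\bibitem{BMP}
A.~Bhattacharya, S.~Mondal, and P.~Pradhan.
Almost instance optimal sum and moment estimation using weighted sampling.
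arXiv:2610.08134, 2026.

\bibitem{CEG}
R.~Canetti, G.~Even, and O.~Goldreich.
Lower bounds for sampling algorithms for estimating the average.
{\it Inform. Process. Lett.}, 53(1):17--25, 1995.

\bibitem{DKLR}
P.~Dagum, R.~Karp, M.~Luby, and S.~Ross.
An optimal algorithm for Monte Carlo estimation.
{\it SIAM J. Comput.}, 29(5):1484--1496, 2000.

\bibitem{EKKRV}
F.~Erg\"un, S.~Kannan, S.~R. Kumar, R.~Rubinfeld, and M.~Viswanathan.
Spot-checkers. {\it J. Comput. System Sci.}, 60(3):717--751, 2000.

\bibitem{FLN}
R.~Fagin, A.~Lotem, and M.~Naor.
Optimal aggregation algorithms for middleware.
{\it J. Comput. System Sci.}, 66(4):614--656, 2003.

\bibitem{FLP}
B.~Fu, W.~Li, and Z.~Peng.
Sublinear time approximate sum via uniform random sampling.
arXiv preprint, February 2012.

\bibitem{GKN}
T.~Grossman, I.~Komargodski, and M.~Naor.
Instance complexity and unlabeled certificates in the decision tree model.
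In {\it ITCS}, 2020.

\bibitem{Huber}
M.~Huber.
An unbiased estimate for the mean of a $\{0,1\}$ random variable with relative
error distribution independent of the mean. arXiv:1309.5413, 2013.

\bibitem{MPX}
R.~Motwani, R.~Panigrahy, and Y.~Xu.
Estimating sum by weighted sampling. In {\it ICALP}, 2007.

\bibitem{NRTT}
S.~Narayanan, V.~Rozho\v{n}, J.~T\v{e}tek, and M.~Thorup.
Instance-optimality in I/O-efficient sampling and sequential estimation.
In {\it FOCS}, 2024. arXiv:2410.14643.

\bibitem{Paninski}
L.~Paninski.
A coincidence-based test for uniformity given very sparsely sampled discrete
data. {\it IEEE Trans. Inform. Theory}, 54(10):4750--4755, 2008.

\bibitem{Tsybakov}
A.~B. Tsybakov.
{\it Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VV}
G.~Valiant and P.~Valiant.
An automatic inequality prover and instance optimal identity testing.
{\it SIAM J. Comput.}, 46(1):429--455, 2017.

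\end{thebibliography}

\end{document}
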